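\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\newcommand{\one}{\mathbf 1}
\newcommand{\Topt}{T_{\mathrm{opt}}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Event-Triggered Consensus of Single Integrators with Input Saturation:\\ The Convergence Time up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single integrators with componentwise input saturation that run the linear consensus protocol with event-triggered broadcasts, over a fixed digraph with a directed spanning tree. Yi, Yang, Wu and Johansson proved global consensus for a common saturation level and exponential thresholds, without estimating how long the saturation lasts. We determine the consensus value and the time needed to reach any given accuracy, both up to additive constants that do not depend on the initial state. We allow agent-dependent asymmetric levels, constant link delays, thresholds that decrease to zero at any rate, and a waiting time after each broadcast that is below the inverse in-degree. On a strongly connected digraph with a common level, the law is as fast as the centralized time-optimal controller, up to such a constant. On such a digraph with $K$ distinct symmetric levels, it loses at most a further factor $2^K-1$, and this factor is sharp. Finally, the number of broadcasts under the original trigger is at least exponential in the initial disagreement, whereas positive waiting times make it at most linear.
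\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

A group of agents reaches consensus when their states approach a common value. The standard protocol steers every agent toward a weighted mean of its neighbors. On a fixed digraph it succeeds exactly when there is a directed spanning tree \citep{olfati,ren}. Convergence is then exponential, so the time needed grows only logarithmically with the initial disagreement.

Bounded actuators force this time to grow at least linearly, and for large initial states most of it is spent in saturation. Convergence itself is well understood. \citet{li} prove it for the saturated protocol on digraphs; \citet{zou} allow heterogeneous asymmetric levels, delays and switching; and \citet{silva} give local results for general linear agents with intermittent links. The convergence time is known for a related discontinuous law. \citet{cortes} shows that on a connected undirected graph, the signum of the Laplacian feedback brings identical agents to the midrange of their initial states in half the initial range, which is the least possible time. Signum-type laws on digraphs are studied by \citet{wei}.

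A second constraint is that agents cannot communicate continuously. In event-triggered consensus, an agent broadcasts only when its last broadcast value has become too inaccurate \citep{dimarogonas,seyboth,nowzari}. The design must then keep the broadcasts apart in time. Without saturation, \citet{berneburg} obtain a designable minimum inter-event time on weight-balanced digraphs, and \citet{liu} use periodic event detection on digraphs with a spanning tree and a delay.

The closest work to ours is \citet{yi}, which treats both constraints. Its Theorems~3 and~4 establish global consensus without Zeno behavior, for a common symmetric saturation level and exponentially decaying thresholds. The proof uses the invariance principle, so it shows that saturation ends but does not say when. Later work covers matrix-weighted networks \citep{pan}, and double integrators with asymmetric constraints and a positive minimum inter-event time \citep{wang}. With a different protocol for bounded single integrators, \citet{sawant} minimize the communication needed for approximate consensus when the deadline is at least twice the minimum time. We know of no earlier result that identifies the convergence time or the limit of the saturated linear protocol on a general digraph, even with continuous communication.

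In this paper we determine both, for fixed digraphs with a directed spanning tree. We keep the controller of \citet{yi}. We allow heterogeneous asymmetric levels, constant delays, thresholds that decrease to zero at any rate, and an optional waiting time below the inverse in-degree. There are three contributions.
\begin{enumerate}
\item[(1)] For all time, the event-triggered trajectory stays within a fixed distance of one relay trajectory, which reaches consensus in finite time and does not depend on the trigger or the delays. The distance is independent of the initial state. This gives the limit and the convergence time up to additive constants (Theorem~\ref{th:main}, which contains Theorems~3 and~4 of \citealp{yi}).
\item[(2)] On strongly connected digraphs with a common level, the law is time-optimal from every initial state up to such a constant. With $K$ distinct symmetric levels, the sharp factor relative to the optimum on these digraphs is $2^K-1$ (Theorem~\ref{th:etsc} and Proposition~\ref{pr:sharp}).
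\item[(3)] The trigger of \citet{yi} needs a number of broadcasts that is at least exponential in the initial disagreement. Positive waiting times make it at most linear, and change the convergence time by a bounded amount (Corollary~\ref{co:count}).
\end{enumerate}
The main step is to show that, on a strongly connected digraph, the relay trajectory has a bounded number of phases, in each of which some agent moves upward at full speed. That agent serves as a boundary condition for a maximum principle. Time-uniform comparisons of a similar kind are known for subgradient flows of piecewise linear convex functions \citep{sharif}. Our argument needs no gradient structure.

Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:time} analyzes the saturated phase under bounded input errors, and Section~\ref{sec:et} applies the analysis to event-triggered control. Section~\ref{sec:ex} works out an example and Section~\ref{sec:con} concludes. Two proofs are deferred to the appendices.

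\medskip
\noindent{\bf Notations}: $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms, $\one$ is the all-ones vector, and $[s]_+=\max\{s,0\}$. Vector inequalities are entrywise. The disagreement of $x=(x_1,\dots,x_n)$ is $D(x)=\max_{i,j}\|x_i-x_j\|_\infty$. We often use that a Lipschitz function of time has zero derivative almost everywhere (a.e.) on each level set. In particular, the derivative of a maximum of finitely many Lipschitz functions equals a.e.\ that of any function attaining it.

\section{PRELIMINARIES}\label{sec:pre}

This section collects the graph facts that we need and defines the model and its benchmarks.

\subsection{Algebraic Graph Theory}

Let $\mathcal G$ be a digraph on $\mathcal I=\{1,\dots,n\}$, $n\ge2$, with weights $a_{ij}\ge0$ and $a_{ii}=0$. If $a_{ij}>0$, there is a link from $j$ to $i$, and we say that $i$ \emph{hears} $j$. The in-degrees are $d_i=\sum_ja_{ij}$, and $\bar d=\max_id_i$. The Laplacian is given by $(Lz)_i=\sum_ja_{ij}(z_i-z_j)$.

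\begin{definition}
An agent is a \emph{root} if it has a directed path to every other agent. Let $\mathcal R$ be the set of roots. The digraph \emph{has a directed spanning tree} if $\mathcal R\ne\emptyset$, and is \emph{strongly connected} if $\mathcal R=\mathcal I$. A set of agents is \emph{closed} if none of its members hears an agent outside it.
\end{definition}

Throughout the paper, $\mathcal G$ has a directed spanning tree. The first part of the next lemma follows by tracing paths, and the second is the Perron--Frobenius theorem \citep{horn}.

\begin{lemma}\label{le:closed}
The set $\mathcal R$ is closed, induces a strongly connected subgraph, and is contained in every nonempty closed set. If $\mathcal G$ is strongly connected, there is a positive vector $\xi$ with $\xi^\top L=0$ and $\xi^\top\one=1$.
\end{lemma}

\begin{lemma}\label{le:hit}
For each $r\in\mathcal R$ there is a unique $H^r\in\mathbb R^n$ with $H^r_r=0$ and $(LH^r)_i=1$ for all $i\ne r$. It is nonnegative.
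\end{lemma}
\begin{proof}
If $z_r=0$ and $(Lz)_i\le0$ for $i\ne r$, then $z\le0$. Otherwise the maximizers of $z$ would form a nonempty closed set that misses $r$. Applying this to $\pm z$ shows that the linear system for $H^r$ is nonsingular. Applying it to $-H^r$ gives the sign.
\end{proof}

Put $H=\max_{r\in\mathcal R,\,i\in\mathcal I}H^r_i$. The number $H^r_i$ is the mean time that the Markov chain with generator $-L$ takes to reach $r$ from $i$ \citep{norris}.

\subsection{Multi-Agent Systems with Input Saturation}

The agents obey
\begin{equation}\label{eq:sys}
\dot x_i(t)=\sat_i(u_i(t)),\qquad x_i(t)\in\mathbb R^p,\quad i\in\mathcal I,\quad t\ge0,
\end{equation}
where $\sat_i$ clips each coordinate to $[-h_i^-,h_i^+]$ and $h_i^\pm>0$. Let $\bar h$ and $\underline h$ be the largest and smallest of these levels. Let $K$ be the larger of the cardinalities of $\{h_i^+:i\in\mathcal I\}$ and $\{h_i^-:i\in\mathcal I\}$. Define
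\begin{gather*}
\chi=\max_i\max\Big\{\frac{h_i^+}{h_i^-},\frac{h_i^-}{h_i^+}\Big\},\qquad \Gamma=\frac{(1+\chi)^K-1}{\chi},\\
\nu=\min\Big(\{h_i^-+h_j^+:i,j\in\mathcal R,\ i\ne j\}\cup\{h_i^-,h_i^+:i\notin\mathcal R\}\Big).
\end{gather*}
Thus $\Gamma=1$ if $K=1$, and $\Gamma=2^K-1$ if the levels are \emph{symmetric}, that is, $h_i^+=h_i^-$ for all $i$. A \emph{common level} $h$ means that $h_i^\pm=h$ for all $i$.

Until the end of Section~\ref{sec:time} we take $p=1$. The least time in which arbitrary inputs can bring all agents to a point $a$ is
\[
T(a)=\max_i\max\Big\{\frac{x_i(0)-a}{h_i^-},\frac{a-x_i(0)}{h_i^+}\Big\}.
\]
Finitely many intervals have a common point if they intersect pairwise. Hence the minimum consensus time of a centralized controller is
\begin{equation}\label{eq:topt}
\Topt=\min_aT(a)=\max_{i,j}\frac{x_i(0)-x_j(0)}{h_i^-+h_j^+}.
\end{equation}

Our analysis of the saturated phase uses only the following property of the closed loop.

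\begin{definition}
Let $b\ge0$. A Lipschitz map $x:[0,\infty)\to\mathbb R^n$ is a \emph{$b$-trajectory} if, for all $i$ and a.e.\ $t$,
\[
-h_i^-\le\dot x_i\le h_i^+,\qquad (Lx)_i>b\ \Rightarrow\ \dot x_i=-h_i^-,\qquad (Lx)_i<-b\ \Rightarrow\ \dot x_i=h_i^+ .
\]
A \emph{relay trajectory} is a $0$-trajectory in which the roots stay at rest once their states all agree.
\end{definition}

The last condition excludes a joint drift after agreement, which discontinuous consensus laws can admit \citep{wei}. Every solution of
\begin{equation}\label{eq:pert}
\dot x_i=\sat_i\big(-(Lx)_i+w_i(t)\big),\qquad |w_i(t)|\le\bar w,
\end{equation}
is a $b$-trajectory with $b=\bar h+\bar w$. Changing the sign of the states and exchanging $h_i^+$ with $h_i^-$ preserves both notions. We refer to this as \emph{reflection}.

\begin{lemma}\label{le:relay}
A relay trajectory exists from every initial state. Let $y$ be one, let $\bar y=\max_iy_i$, and let $S(t)$ be the set of maximizers.
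\begin{enumerate}
\item[(i)] For a.e.\ $t$, if $\mathcal R\subseteq S(t)$ then $\dot{\bar y}=0$, and otherwise $\dot{\bar y}=-h_i^-$ for some $i\in S(t)$.
\item[(ii)] There is a first time $T^*<\infty$ with $D(y(T^*))=0$, and $y(t)=c\one$ for some $c$ and all $t\ge T^*$. Moreover,
\begin{equation}\label{eq:Dy}
\nu\,[T^*-t]_+\le D(y(t))\le[D(y(0))-\nu t]_+ .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The solutions of $\dot y_i=\sat_i(-N(Ly)_i)$, $N=1,2,\dots$, from the given state are $(\bar h/N)$-trajectories with a common Lipschitz constant. A subsequence converges locally uniformly, and its limit $y$ obeys the speed limits. If $(Ly(t))_i\ne0$, then for large $N$ in the subsequence agent $i$ is saturated on a fixed neighborhood of $t$. So $y$ is a $0$-trajectory. If its roots ever agree, restart the construction at the first such time. Since $\mathcal R$ is closed, the roots are then at rest in every approximation, and hence in the limit. This gives a relay trajectory.

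(i) If $\mathcal R\subseteq S(t)$, the roots agree and are at rest. Otherwise $S(t)$ is not closed, by Lemma~\ref{le:closed}. Then some $i\in S(t)$ has $(Ly)_i>0$, and $\dot{\bar y}=\dot y_i=-h_i^-$.

(ii) While $D(y)>0$, the maximizers and minimizers form disjoint sets. Apply (i) and its reflection. If neither set contains $\mathcal R$, then $D(y)$ decreases at rate $h_i^-+h_j^+$ for some $i\ne j$. If one does, then $D(y)$ decreases at rate $h_i^-$ or $h_i^+$ for some $i\notin\mathcal R$. Each of these rates is at least $\nu$. Thus $\frac{d}{dt}D(y)\le-\nu$ a.e.\ on $\{D(y)>0\}$. The claims follow, since the roots are at rest from $T^*$ on.
\end{proof}

From now on, $y$ is a relay trajectory with $y(0)=x(0)$, and $T^*$ and $c$ are as in Lemma~\ref{le:relay}. We will see that $y$ is unique.

\section{CONVERGENCE TIME OF MULTI-AGENT SYSTEMS WITH INPUT SATURATION}\label{sec:time}

In this section we compare $b$-trajectories with $y$, first on strongly connected digraphs and then in general. Two lemmas serve both cases. The first says that a bound on the deviation of one root bounds the deviation of every agent.

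\begin{lemma}\label{le:comp}
Let $x$ be a $b$-trajectory, $z=x-y$, $r\in\mathcal R$ and $\mu\in\mathbb R$. If $z(t_1)\le\mu\one$ and $z_r\le\mu$ on $[t_1,t_2]$, then $z\le(\mu+bH)\one$ on $[t_1,t_2]$. The same holds for $z=y-x$.
\end{lemma}
\begin{proof}
Take $b'>b$ and put $F=\max_i(z_i-b'H^r_i)$, so that $F(t_1)\le\mu$. At a time when $F>\mu$, a maximizer $i$ differs from $r$. Maximality then gives
\[
(Lx)_i-(Ly)_i=(Lz)_i\ge b'(LH^r)_i=b'>b .
\]
So either $(Ly)_i<0$ and $\dot y_i=h_i^+$, or $(Lx)_i>b$ and $\dot x_i=-h_i^-$. In both cases $\dot z_i\le0$. Hence $\dot F\le0$ a.e.\ on $\{F>\mu\}$, and $F\le\mu$ on $[t_1,t_2]$. Let $b'\downarrow b$. Reflection gives the last claim.
\end{proof}

The second lemma bounds the time that slow agents lose by first moving in the wrong direction.

\begin{lemma}\label{le:gamma}
Let $a\in\mathbb R$. If $\mathcal G$ is strongly connected, or if $a=c$, then $T^*\le\Gamma\,T(a)$.
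\end{lemma}
\begin{proof}
Write $T=T(a)$ and suppose that $T^*>\Gamma T$. If $t<T^*$ and $\bar y(t)>a$, then $\mathcal R\not\subseteq S(t)$. Under the first hypothesis this holds because $D(y(t))>0$. Under the second it holds because the roots can agree only at $c$. Also, the speed limits give
\begin{equation}\label{eq:cone}
y_i(t)-a\le h_i^-T+h_i^+t\le h_i^-(T+\chi t).
\end{equation}
Let $\theta_1>\dots>\theta_m$, $m\le K$, be the distinct values of $h_i^-$, and put $\theta_{m+1}=0$. Define $s_0=0$ and $s_q=T+(1+\chi)s_{q-1}$, so that $s_K=\Gamma T$. We claim that
\begin{equation}\label{eq:ind}
\bar y(s_q)-a\le\theta_{q+1}(T+\chi s_q),\qquad q=0,\dots,m .
\end{equation}
For $q=0$ this follows from \eqref{eq:cone}. Assume it for $q-1$, and consider $F(t)=\bar y(t)-a-\theta_{q+1}(T+\chi t)$ on $[s_{q-1},s_q]$. Where $F>0$, every maximizer has $h_i^-\ge\theta_q$ by \eqref{eq:cone}. Lemma~\ref{le:relay}(i) then gives $\dot F\le-\theta_q$ a.e.\ on $\{F>0\}$. Since
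\[
F(s_{q-1})\le\theta_q(T+\chi s_{q-1})=\theta_q(s_q-s_{q-1}),
\]
we obtain $F(s_q)\le0$. This proves \eqref{eq:ind}.

As $\bar y$ is nonincreasing, $\bar y(\Gamma T)\le\bar y(s_m)\le a$. By reflection, $\min_iy_i(\Gamma T)\ge a$. So $D(y(\Gamma T))=0$, which contradicts $T^*>\Gamma T$.
\end{proof}

\subsection{Strongly Connected Digraphs}

To use Lemma~\ref{le:comp} we need an agent whose deviation cannot increase. Any agent that moves upward at full speed in $y$ has this property. Each change of this agent costs $bH$, so we must show that few changes are needed. Inequality \eqref{eq:kato} below is a graph version of the inequality of \citet{kato}, applied here to the velocities.

\begin{lemma}\label{le:anchor}
Suppose that $\mathcal G$ is strongly connected and $T^*>0$. There are times $0=s_0<\dots<s_m=T^*$, with $m\le K$, that have the following property. For each $q$ and each $t\in(s_{q-1},s_q)$, some agent $r$ has $\dot y_r=h_r^+$ a.e.\ on $[s_{q-1},t]$.
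\end{lemma}
\begin{proof}
Put $\phi=-Ly$ and $v=\dot y$. For $t<T^*$, neither the maximizers nor the minimizers of $y(t)$ form a closed set, so $\phi(t)$ has entries of both signs. Define
\[
\theta(t)=\max\{h_i^+:\phi_i(t)>0\},\qquad 0\le t<T^* .
\]

Fix $s<T^*$, let $\vartheta=\theta(s)$, and consider
\[
\Psi(t)=\sum_{i:\,h_i^+>\vartheta}\xi_i[\phi_i(t)]_+ ,
\]
which vanishes at $s$. For a.e.\ $t$, let $A=\{i:v_i(t)>\vartheta\}$. An agent with $\phi_i>0$ belongs to $A$ exactly when $h_i^+>\vartheta$. An agent with $\phi_i<0$ does not belong to $A$. An agent with $\phi_i=0$ has $(Lv)_i=-\dot\phi_i=0$. Therefore $\dot\Psi=-\sum_{i\in A}\xi_i(Lv)_i$.

Let $g_j=[v_j-\vartheta]_+$. For $i\in A$ and any $j$ we have $v_i-v_j\ge g_i-g_j$, so $(Lv)_i\ge(Lg)_i$. Using $\xi^\top Lg=0$, we get
\begin{equation}\label{eq:kato}
\dot\Psi\le-\sum_{i\in A}\xi_i(Lg)_i=\sum_{i\notin A}\xi_i(Lg)_i=-\sum_{i\notin A}\sum_{j\in A}\xi_ia_{ij}g_j\le0 .
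\end{equation}
Thus $\Psi=0$ on $[s,T^*)$, which means that $\theta\le\theta(s)$ there. The double sum in \eqref{eq:kato} then vanishes a.e., so $\mathcal I\setminus A$ is closed. It is nonempty because some $\phi_i$ is negative. By Lemma~\ref{le:closed}, $A=\emptyset$. We have shown that $\theta$ is nonincreasing and that
\begin{equation}\label{eq:vmax}
\max_jv_j\le\theta(s)\quad\text{a.e.\ on }[s,T^*).
\end{equation}

Since $\theta$ takes at most $K$ values, we can choose the $s_q$ so that $\theta$ is constant on each $(s_{q-1},s_q)$. Given $t$ in such an interval, pick $r$ with $\phi_r(t)>0$ and $h_r^+=\theta(t)$. At a.e.\ time in $(s_{q-1},t)$ at which $\phi_r>0$, \eqref{eq:vmax} gives
\[
\dot\phi_r=\sum_ja_{rj}(v_j-h_r^+)\le0 .
\]
So $[\phi_r]_+$ is nonincreasing on $[s_{q-1},t]$. It is positive at $t$, hence on the whole interval, and there $\dot y_r=h_r^+$ a.e.
\end{proof}

\begin{theorem}\label{th:sc}
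Consider a $b$-trajectory $x$. Suppose that $\mathcal G$ is strongly connected. Then
\begin{enumerate}
\item[(i)] $\|x(t)-y(t)\|_\infty\le KbH$ for $0\le t\le T^*$;
\item[(ii)] $D(x(t))\le4KbH$ for $t\ge T^*$;
\item[(iii)] the relay trajectory is unique, and $\Topt\le T^*\le\Gamma\,\Topt$.
\end{enumerate}
In particular, for all $t\ge0$,
\begin{equation}\label{eq:explicit}
D(x(t))\le[D(x(0))-\nu t]_++4KbH .
\end{equation}
\end{theorem}
\begin{proof}
(i) We may assume $T^*>0$. Let $z=x-y$ and take the times from Lemma~\ref{le:anchor}. Suppose that $z(s_{q-1})\le(q-1)bH\one$, which is true for $q=1$. For $t\in(s_{q-1},s_q)$, the agent $r$ given by that lemma has $\dot z_r=\dot x_r-h_r^+\le0$ a.e.\ on $[s_{q-1},t]$. Lemma~\ref{le:comp} yields $z(t)\le qbH\one$, and by continuity this also holds at $s_q$. By induction, $z\le KbH\one$ on $[0,T^*]$. Reflection gives the lower bound.

(ii) Put $f(t)=D(x(t))$ and $B=2KbH$. By (i), $f(T^*)\le B$. Suppose that $f(t)>2B$ for some $t>T^*$. Choose $\eta$ with $B<\eta<f(t)-B$, and let $s$ be the last time before $t$ with $f(s)=\eta$. Then $f\ge\eta$ on $[s,t]$.

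Start a relay trajectory $\tilde y$ from $x(s)$ at time $s$. It cannot reach consensus during $[s,t]$, since (i) would give $f\le B$ at that moment. So (i) applies on all of $[s,t]$. With \eqref{eq:Dy} it gives $f(t)\le D(\tilde y(t))+B\le\eta+B$, a contradiction.

(iii) By (i) with $b=0$, any other relay trajectory from $x(0)$ equals $y$ on $[0,T^*]$, and both are constant afterwards. The bounds follow from \eqref{eq:topt} and Lemma~\ref{le:gamma}.

Finally, \eqref{eq:explicit} follows from (i), (ii) and \eqref{eq:Dy}.
\end{proof}

\subsection{Digraphs Having a Spanning Tree}

In general the roots evolve on their own and select the consensus value, and the other agents follow them.

\begin{theorem}\label{th:tree}
Consider a $b$-trajectory $x$. Suppose that $\mathcal G$ has a directed spanning tree. Then
\begin{enumerate}
\item[(i)] $\sup_t\|x(t)-y(t)\|_\infty\le bH+\sup_t|x_r(t)-y_r(t)|$ for every $r\in\mathcal R$;
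\item[(ii)] the relay trajectory is unique, and $T(c)\le T^*\le\Gamma\,T(c)$;
\item[(iii)] for a common level $h$,
\begin{equation}\label{eq:mid}
c=\frac12\Big(\max_{r\in\mathcal R}x_r(0)+\min_{r\in\mathcal R}x_r(0)\Big),\qquad T^*=\frac1h\max_i|x_i(0)-c|\le2\Topt .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Lemma~\ref{le:comp} with $t_1=0$.

The root components of $y$ are constant if there is only one root. Otherwise they form a relay trajectory of the root subgraph, which is unique by Theorem~\ref{th:sc}. Now (i) with $b=0$ shows that $y$ is unique. The bounds in (ii) follow from the meaning of $T(c)$ and Lemma~\ref{le:gamma}.

For a common level, $\Gamma=1$ and so $T^*=T(c)$. By Theorem~\ref{th:sc}(iii), the roots agree after a time equal to their initial range divided by $2h$. Their midrange is the only point that both extreme roots can reach in that time. Lastly, $|x_i(0)-c|\le D(x(0))=2h\Topt$.
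\end{proof}

The speed $\nu$, the factor $2^K-1$ and the order $H$ of the additive term are all sharp, in the following sense.

\begin{proposition}\label{pr:sharp}\leavevmode
\begin{enumerate}
\item[(i)] For every $D_0>0$ there is an initial state with $D(x(0))=D_0$ from which $D(x(t))\ge D_0-\nu t$, under every control of \eqref{eq:sys} that leaves the roots at rest if they agree initially.
\item[(ii)] For every $K\ge1$ and $\eta\in(0,1)$ there are an undirected path with $K$ distinct symmetric levels and an initial state such that $T^*\ge(1-\eta)(2^K-1)\Topt>0$. The same holds for all positive multiples of this state.
\item[(iii)] Suppose that $\mathcal G$ is strongly connected, that there is a common level $h$, and that $\bar w\le h/4$. Every solution of \eqref{eq:pert} satisfies
\[
0\le D(x(t))-[D(x(0))-2ht]_+\le5hH,\qquad t\ge0 .
\]
There is an initial state from which, for every solution, this difference is at least $hH/16$ at $t=H/4$.
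\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:sharp}.

\begin{remark}
The condition in (i) holds for every protocol that respects the links and leaves a network in consensus at rest, because the roots learn nothing about the other agents. If $\mathcal R\ne\mathcal I$ and there is a common level, then $\nu=h$, so no such protocol avoids the factor $2$ in \eqref{eq:mid}. In (iii), $[D(x(0))-2ht]_+$ is the smallest disagreement that any controller can attain at time $t$. Thus (iii) determines the worst-case loss on each strongly connected digraph up to a universal factor.
\end{remark}

\section{EVENT-TRIGGERED CONTROL WITH INPUT SATURATION}\label{sec:et}

We now allow any $p\ge1$. The trajectory $y$ and the value $c$ are defined coordinate by coordinate, and $T^*$, $T(c)$ and $\Topt$ are the maxima over the coordinates. The bounds \eqref{eq:Dy} and the inequalities between these times remain valid.

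Agent $i$ broadcasts at times $0=t^i_1<t^i_2<\cdots$, and $\hat x_i(t)=x_i(t^i_k)$ on $[t^i_k,t^i_{k+1})$. The link from $j$ to $i$ has a constant delay $\ell_{ij}\ge0$. We set $x_i(t)=\hat x_i(t)=x_i(0)$ for $t<0$, so each agent starts with its neighbors' initial states. The event-triggered control law is
\begin{align}
u_i(t)&=\sum_ja_{ij}\big(\hat x_j(t-\ell_{ij})-\hat x_i(t)\big),\label{eq:ctrl}\\
t^i_{k+1}&=\inf\big\{t\ge t^i_k+\tau_i:\ \|x_i(t)-x_i(t^i_k)\|>\delta_i(t)\big\},\label{eq:trig}
\end{align}
with $\inf\emptyset=\infty$.

\begin{assumption}\label{as}
Each threshold $\delta_i$ is positive, continuous and nonincreasing, and tends to zero. Each waiting time satisfies $\tau_i\ge0$ and $d_i\tau_i<1$.
\end{assumption}

\begin{remark}
An agent can check Assumption~\ref{as} from its own in-degree. The law of \citet{yi} is the case $h_i^\pm=h$, $\ell_{ij}=\tau_i=0$ and $\delta_i(t)=\sqrt{\alpha_i}\,e^{-\beta_it/2}$. Enforcing a waiting time is a standard device; see the survey by \citet{nowzari}.
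\end{remark}

Write $\bar\ell=\max\ell_{ij}$, $\bar\tau=\max\tau_i$ and $\bar\delta(t)=\max_i\delta_i([t]_+)$. Below, a \emph{constant} may depend on the digraph, $p$, the levels, the delays, the thresholds and the waiting times, but never on the initial state. A subscript $\eps$ marks an additional dependence on the accuracy $\eps>0$. The convergence time is
\[
T_\eps=\inf\{T\ge0:\ D(x(t))\le\eps\text{ for all }t\ge T\}.
\]

The closed loop is well defined. Indeed, $\|\dot x_i\|\le\sqrt p\,\bar h$, so
\begin{equation}\label{eq:zeno}
t^i_{k+1}-t^i_k\ge\max\Big\{\tau_i,\frac{\delta_i(T)}{\sqrt p\,\bar h}\Big\}\qquad\text{whenever }t^i_{k+1}\le T .
\end{equation}
The inputs change only when a broadcast is sent or received. Hence the solution can be built step by step on $[0,\infty)$, and there is no Zeno behavior. This argument is the one in \citet{yi}.

Moreover, $\|\hat x_i-x_i\|_\infty\le\max\{\bar\delta(0),\bar h\bar\tau\}$ at all times. So each coordinate of $x$ solves \eqref{eq:pert} and is a $b$-trajectory, with
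\begin{equation}\label{eq:b}
\bar w=\bar d\big(2\max\{\bar\delta(0),\bar h\bar\tau\}+\bar h\bar\ell\big),\qquad b=\bar h+\bar w .
\end{equation}

Section~\ref{sec:time} therefore covers the saturated phase. The next lemma covers the final approach to consensus. For a fixed coordinate, let $V(t)$ be the diameter of the set
\[
X(t)=\{x_i(s),\ \hat x_i(s):\ i\in\mathcal I,\ t-\bar\ell\le s\le t\}\subset\mathbb R .
\]

\begin{lemma}\label{le:local}
Suppose that $\mathcal G$ has a directed spanning tree and that Assumption~\ref{as} holds. For every $\Delta>0$ there are constants $C,\lambda>0$, depending also on $\Delta$, with the following property. If $T\ge0$ and a coordinate satisfies $D(x(t))\le\Delta$ for all $t\ge T$, then in that coordinate
\[
V(T+s)\le C\big(e^{-\lambda s}+\bar\delta(s/2)\big),\qquad s\ge0 .
\]
\end{lemma}

The proof, in Appendix~\ref{app:local}, adapts the usual contraction argument for delayed and asynchronous consensus \citep{moreau,xiao}.

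\subsection{Strongly Connected Digraphs}

\begin{theorem}\label{th:etsc}
Consider system \eqref{eq:sys} under the law \eqref{eq:ctrl}--\eqref{eq:trig}. Suppose that Assumption~\ref{as} holds and that $\mathcal G$ is strongly connected. Then there are constants $C,\lambda,C_\eps>0$ such that, from every initial state,
\begin{enumerate}
\item[(i)] there is $x_\infty\in\mathbb R^p$ with $\|x_i(T^*+s)-x_\infty\|_\infty\le C\big(e^{-\lambda s}+\bar\delta(s/2)\big)$ for all $i$ and all $s\ge0$;
\item[(ii)] $\|x(t)-y(t)\|_\infty\le C$ for all $t\ge0$;
\item[(iii)] $\Topt-\eps/(2\underline h)\le T_\eps\le\Gamma\,\Topt+C_\eps$.
\end{enumerate}
In particular, $T_\eps\le\Topt+C_\eps$ if $K=1$, and $T_\eps\le(2^K-1)\Topt+C_\eps$ if the levels are symmetric.
\end{theorem}
\begin{proof}
The bound in (i) is nonincreasing in $s$. It is therefore enough to prove (i) and (ii) for one coordinate, with its own $T^*$.

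(i) By Theorem~\ref{th:sc}(ii), Lemma~\ref{le:local} applies with $T=T^*$ and $\Delta=4KbH$. Since $|u_i(t)|\le\bar dV(t)$, there is a constant $s_0$ such that $|u_i(t)|\le\underline h$ for all $i$ and all $t\ge T^*+s_0$. From then on no input is clipped, and the quantity
\[
Q(t)=\sum_i\xi_i\Big(x_i(t)+\sum_ja_{ij}\int_{t-\ell_{ij}}^t\hat x_j(s)\,ds\Big)
\]
satisfies $\dot Q=-\xi^\top L\hat x=0$ a.e. Put
\[
x_\infty=\frac{Q(T^*+s_0)}{1+\sum_{i,j}\xi_ia_{ij}\ell_{ij}} .
\]
For every $t\ge T^*+s_0$, this number is a weighted mean of elements of $X(t)$. Hence $|x_i(t)-x_\infty|\le V(t)$, which gives (i) for $s\ge s_0$. During $[T^*,T^*+s_0]$ each agent moves by at most $\bar hs_0$, so (i) holds for all $s\ge0$ after enlarging $C$.

(ii) On $[0,T^*]$ use Theorem~\ref{th:sc}(i). At $t=T^*$ it gives $|x_i(T^*)-c|\le KbH$. With (i), this bounds $|x_\infty-c|$ by a constant. Using (i) again bounds $|x_i(t)-c|=|x_i(t)-y_i(t)|$ by a constant for $t\ge T^*$.

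(iii) Part (i) gives $T_\eps\le T^*+C_\eps$, and $T^*\le\Gamma\Topt$ by Theorem~\ref{th:sc}(iii). A pair attaining the maximum in \eqref{eq:topt} shows that $D(x(t))\ge2\underline h(\Topt-t)$ for $t\le\Topt$. This gives the lower bound.
\end{proof}

\begin{remark}
The explicit bound \eqref{eq:explicit} holds here with $b$ from \eqref{eq:b}. Suppose there are no delays. Multiplying all weights by a gain $g$, and dividing all $\tau_i$ and $\delta_i$ by $g$, leaves $b$ unchanged and divides $H$ by $g$. The additive term in \eqref{eq:explicit} can thus be made arbitrarily small, for all initial states at once.
\end{remark}

\subsection{Digraphs Having a Spanning Tree}

We can now state the main result.

\begin{theorem}\label{th:main}
Consider system \eqref{eq:sys} under the law \eqref{eq:ctrl}--\eqref{eq:trig}. Suppose that Assumption~\ref{as} holds and that $\mathcal G$ has a directed spanning tree. Then there are constants $C,\lambda,C_\eps>0$, independent of the initial state, such that the following statements hold.
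\begin{enumerate}
\item[(i)] There is no Zeno behavior, and the broadcasts of agent $i$ are at least $\tau_i$ apart.
\item[(ii)] For all $t\ge0$, $\|x(t)-y(t)\|_\infty\le C$ and $D(x(t))\le[D(x(0))-\nu t]_++2C$.
\item[(iii)] Global consensus is achieved at a point $x_\infty$ with $\|x_\infty-c\|_\infty\le C$, and
\[
\|x_i(T^*+s)-x_\infty\|_\infty\le C\big(e^{-\lambda s}+\bar\delta(s/2)\big),\qquad i\in\mathcal I,\ s\ge0 .
\]
\item[(iv)] $|T_\eps-T^*|\le C_\eps$, where $T(c)\le T^*\le\min\{\Gamma\,T(c),\,D(x(0))/\nu\}$. If the thresholds decay exponentially, one can take $C_\eps=C(1+\log(1/\eps))$ for $\eps\le1$.
\item[(v)] For a common level $h$, the point $c$ is the coordinatewise midrange of the roots' initial states, and
\[
\Big|T_\eps-\frac1h\max_i\|x_i(0)-c\|_\infty\Big|\le C_\eps .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is \eqref{eq:zeno}. In what follows, $C$ may increase and $\lambda$ may decrease from step to step.

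Fix a root $r$. If it is the only root, then $x_r$ and $y_r$ are equal and constant, and we put $x_\infty=x_r(0)$. Otherwise the roots form a closed loop of the same type on a strongly connected digraph, and Theorem~\ref{th:etsc} applies to them. In $y$, the roots agree no later than $T^*$. In both cases we obtain
\begin{equation}\label{eq:root}
\sup_t\|x_r(t)-y_r(t)\|_\infty\le C,\qquad \|x_r(T^*+s)-x_\infty\|_\infty\le C\big(e^{-\lambda s}+\bar\delta(s/2)\big).
\end{equation}

The first bound in \eqref{eq:root} and Theorem~\ref{th:tree}(i), applied to each coordinate, give the first claim of (ii). The second claim follows from \eqref{eq:Dy}.

By (ii), $D(x(t))\le2C$ for $t\ge T^*$. Lemma~\ref{le:local} with $T=T^*$ then bounds $\|x_i-x_r\|_\infty$. Adding the second bound in \eqref{eq:root} gives the estimate in (iii). Letting $t\to\infty$ in (ii) gives $\|x_\infty-c\|_\infty\le C$.

By (iii), $T_\eps\le T^*+s$ for every $s\ge0$ with $2C(e^{-\lambda s}+\bar\delta(s/2))\le\eps$. By (ii) and \eqref{eq:Dy},
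\begin{equation}\label{eq:low}
D(x(t))\ge\nu(T^*-t)-2C,
\end{equation}
so $T_\eps\ge T^*-(2C+\eps)/\nu$. These two bounds give the claims about $C_\eps$. The bounds on $T^*$ come from Theorem~\ref{th:tree}(ii) and \eqref{eq:Dy}. Finally, (v) follows from (iv) and Theorem~\ref{th:tree}(iii).
\end{proof}

\begin{remark}
Part (iv) implies that $T_\eps/T^*\to1$ as the initial disagreement grows. By Proposition~\ref{pr:sharp}(ii), the factor $2^K-1$ in Theorem~\ref{th:etsc} is therefore sharp for the event-triggered law itself. We do not claim that $\Gamma$ is sharp for asymmetric levels with $K\ge2$.
\end{remark}

The time $T^*$ lies between $D(x(0))/(2\bar h)$ and $D(x(0))/\nu$, and it does not depend on the trigger. The amount of communication does. Let $N_\eps$ be the total number of broadcasts in $[0,T_\eps]$.

\begin{corollary}\label{co:count}
Consider the setting of Theorem~\ref{th:main}.
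\begin{enumerate}
\item[(i)] If $\tau_i>0$ for all $i$, then $N_\eps\le\sum_i\big(1+(T^*+C_\eps)/\tau_i\big)$.
\item[(ii)] If $\tau_i=0$ and $\delta_i(t)=\sqrt{\alpha_i}\,e^{-\beta_it/2}$ for all $i$, then $N_\eps\ge\kappa_\eps e^{\beta T^*/2}$, where $\beta=\min_i\beta_i$ and $\kappa_\eps>0$ is a constant.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from Theorem~\ref{th:main}(i) and (iv).

For (ii), put $s=(2C+\eps+4\bar\delta(0)+2)/\nu$. If $T^*<s$, the bound $N_\eps\ge1$ suffices. Otherwise let $t'=T^*-s$. By \eqref{eq:low}, $D(x(t'))\ge\eps+4\bar\delta(0)+2$. So $t'<T_\eps$, and some agent has $\|x_i(T_\eps)-x_i(t')\|\ge2\bar\delta(0)+1$. Since $\tau_i=0$, we have $\|\hat x_i-x_i\|\le\bar\delta(0)$, and hence $\|\hat x_i(T_\eps)-\hat x_i(t')\|\ge1$. Each broadcast after $t'$ changes $\hat x_i$ by at most $\bar\delta(t')$. Thus
\[
N_\eps\ge\frac1{\bar\delta(t')}\ge\frac{e^{\beta(T^*-s)/2}}{\max_j\sqrt{\alpha_j}} .\qedhere
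\]
\end{proof}

\section{EXAMPLE}\label{sec:ex}

We apply the results to the seven-agent network in Section~5 of \citet{yi}. All figures below come from the formulas above, and no simulation is involved. The network has a common level $h=10$ and largest in-degree $15.7$. Its roots are agents $5$, $6$ and $7$, with $a_{57}=2.6$, $a_{65}=5.3$, $a_{75}=8.7$ and $a_{76}=7$. We scale the initial state used there by $R>0$:
\[
x(0)=R\,[6.2945,\ 8.1158,\ -7.4603,\ 8.2675,\ 2.6472,\ -8.0492,\ -4.4300]^\top .
\]
Without saturation or delays, the limit would be a fixed weighted mean of the roots, approximately $0.11R$. With saturation, Theorem~\ref{th:main} gives, for fixed $\eps$ and uniformly in $R$,
\[
x_\infty=-2.701R+O(1),\qquad T_\eps=1.09685R+O(1).
\]
So for large $R$, saturation reverses the sign of the consensus value. The weights affect only the bounded terms.

With the original parameters $\alpha_i=10$ and $\beta_i=1$, Corollary~\ref{co:count} gives $N_\eps\ge\kappa_\eps e^{0.548R}$. The waiting times $\tau_i=0.05$ satisfy Assumption~\ref{as}. With them, both displayed formulas still hold, and each agent broadcasts at most $22R+O(1)$ times up to $T_\eps$.

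\section{CONCLUSION}\label{sec:con}

On a fixed digraph with a directed spanning tree, the saturated event-triggered consensus law for single integrators stays within a bounded distance of a relay trajectory, uniformly in time and in the initial state. This determines its limit and its convergence time up to additive constants. On strongly connected digraphs with identical actuators the law is time-optimal up to such a constant, and with $K$ distinct symmetric levels the sharp factor is $2^K-1$. Positive waiting times preserve these properties and reduce the number of broadcasts from exponential to linear. The proofs rely on a fixed graph and on coordinatewise clipping. We leave open the corresponding questions for switching graphs, Euclidean input bounds and higher-order agents.

\appendix

\section{Proof of Proposition \ref{pr:sharp}}\label{app:sharp}

(i) Suppose first that $\nu=h_i^-+h_j^+$ for distinct roots $i$ and $j$. Start agent $i$ at $D_0$ and all others at $0$. Then $x_i-x_j\ge D_0-\nu t$ under any control. Suppose next that $\nu=h_i^-$ or $\nu=h_i^+$ with $i\notin\mathcal R$. Start agent $i$ at $D_0$ or $-D_0$, respectively, and all others at $0$. The roots stay at $0$, and $|x_i(t)|\ge D_0-\nu t$.

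(ii) Take the undirected path $1,2,\dots,K,K',\dots,2',1'$ with unit weights, and fix $0<\theta<2^{-K}\eta/3$. Give agents $m$ and $m'$ the symmetric level $\theta^m$ and the initial states $\theta^m$ and $-\theta^m$. By \eqref{eq:topt}, $\Topt=1$. By uniqueness of the relay trajectory, $y_{m'}=-y_m$.

Put $t_m=(1-\eta)(2^m-1)$. We show by induction that $y_m\ge\eta\theta^m$ on $[0,t_m]$. For $m=1$ this follows from $y_1(t)\ge\theta(1-t)$. Assume it for $m-1$. On $[0,t_{m-1}]$, the states of agent $m$ and of its other neighbor have modulus at most $\theta^m(1+t)\le2^K\theta^m$. Hence
\[
-(Ly)_m\ge\eta\theta^{m-1}-3\cdot2^K\theta^m>0,
\]
and $y_m(t)=\theta^m(1+t)$ on that interval. Afterwards $y_m(t)\ge\theta^m(1+2t_{m-1}-t)$. This is at least $\eta\theta^m$ for $t\le1-\eta+2t_{m-1}=t_m$, which completes the induction.

Thus $y_K>0>y_{K'}$ on $[0,t_K]$, and $T^*\ge t_K$. For $R>0$, the map $t\mapsto Ry(t/R)$ is again a relay trajectory. So scaling the initial state by $R$ multiplies both $T^*$ and $\Topt$ by $R$.

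(iii) The first inequality follows from the speed limits. The second is \eqref{eq:explicit} with $K=1$, $\nu=2h$ and $b\le5h/4$.

For the last claim, choose $i$ and $r$ with $H^r_i=H$, and let $x(0)=\frac h2H^r$. Then $D(x(0))=hH/2$. Also $Lx(0)\le\frac h2\one$, because $(LH^r)_r\le0$. If $j$ minimizes $x_j(t)-x_j(0)$, then $(Lx(t))_j\le(Lx(0))_j\le h/2$, and so $\dot x_j\ge-3h/4$. It follows that $x_j(t)\ge x_j(0)-3ht/4$ for all $j$ and $t$. We also have $x_r(t)\le ht$. At $t=H/4$ the term $[D(x(0))-2ht]_+$ vanishes, while
\[
D(x(t))\ge x_i(t)-x_r(t)\ge\frac{hH}2-\frac{3hH}{16}-\frac{hH}4=\frac{hH}{16}.
\]
This completes the proof.\qed

\section{Proof of Lemma \ref{le:local}}\label{app:local}

We work in the given coordinate and treat the triggering times as fixed.

\emph{Step 1: a linear equation.} For $t\ge T$ we have $|u_i|\le\bar d\Delta+\bar w$. Hence $\dot x_i=\gamma_i(t)u_i$, with piecewise constant $\gamma_i(t)\in[\gamma,1]$ and $\gamma=\min\{1,\underline h/(\bar d\Delta+\bar w)\}$.

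Let $\pi_i(t)=t^i_k$ if $t$ lies in a waiting interval $[t^i_k,t^i_k+\tau_i)$, and $\pi_i(t)=t$ otherwise. The map $\pi_i$ is nondecreasing, $\pi_i\circ\pi_i=\pi_i$, and $t-\bar\tau\le\pi_i(t)\le t$. By \eqref{eq:trig},
\begin{equation}\label{eq:pi}
|\hat x_i(t)-x_i(\pi_i(t))|\le\bar\delta(t).
\end{equation}
So for $t\ge T$, the trajectory $x$ satisfies
\begin{equation}\label{eq:hom}
\dot z_i(t)=\gamma_i(t)\sum_ja_{ij}\big[z_j(\pi_j(t-\ell_{ij}))-z_i(\pi_i(t))\big]
\end{equation}
up to an additive error of modulus at most $2\bar d\,\bar\delta(t-\bar\ell)$.

Put $\sigma=2\bar\tau+\bar\ell$ and $\Lambda=n(\sigma+1)$. Let $W(t)$ be the diameter of $\{x_i(s):i\in\mathcal I,\ t-\sigma\le s\le t\}$. Fix $t_0\ge T+\sigma$ and put $s_i=\pi_i(t_0)\in[t_0-\bar\tau,t_0]$. Let $z_i=x_i$ on $[t_0-\sigma,s_i]$, and let $z_i$ satisfy \eqref{eq:hom} exactly for $t\ge s_i$. All time arguments in \eqref{eq:hom} then lie in $[t_0-\sigma,t]$. The equation is linear with bounded coefficients, so $z$ exists and is unique by successive approximation.

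The function $E(t)=\max_i\max_{t_0-\sigma\le s\le t}|x_i(s)-z_i(s)|$ satisfies
\[
E(t)\le2\bar d\int_{t_0-\bar\tau}^t\big(E(s)+\bar\delta(t_0-\sigma)\big)\,ds,\qquad t\ge t_0-\bar\tau .
\]
Gronwall's inequality gives
\begin{equation}\label{eq:gron}
E(t_0+\Lambda)\le G\,\bar\delta(t_0-\sigma),\qquad G=e^{2\bar d(\Lambda+\bar\tau)} .
\end{equation}

\emph{Step 2: positivity.} Let $\zeta$ be any solution of \eqref{eq:hom} with the same starting times $s_i$. Suppose that all its components are nonnegative up to a time $t\ge s_i$. Since $\pi_i(t)\ge s_i$, we can integrate \eqref{eq:hom} over $[\pi_i(t),t]$ to get $\zeta_i(t)\ge(1-d_i\tau_i)\zeta_i(\pi_i(t))$. With $\rho=\max_id_i/(1-d_i\tau_i)$, it follows that
\begin{equation}\label{eq:pos}
\dot\zeta_i(t)\ge-\rho\zeta_i(t)+\gamma\sum_ja_{ij}\zeta_j(\pi_j(t-\ell_{ij}))
\end{equation}
a.e., for as long as $\zeta$ stays nonnegative. If the initial data are positive, \eqref{eq:pos} shows that there is no first time at which a component vanishes. Constant multiples of $\one$ solve \eqref{eq:hom}, so we may add a small one and let it tend to zero. Hence nonnegative data give a nonnegative solution, and this solution satisfies \eqref{eq:pos} for a.e.\ $t\ge s_i$.

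\emph{Step 3: contraction.} Let $m_0$ and $M_0$ be the least and greatest elements of the set that defines $W(t_0)$. By Step~2, $z-m_0\one$ and $M_0\one-z$ are nonnegative solutions, and their sum is $W(t_0)\one$. Fix a root $r$. One of these two solutions, call it $\zeta$, has $\zeta_r(t_0)\ge W(t_0)/2$. By \eqref{eq:pos}, $\zeta_r\ge e^{-\rho\Lambda}W(t_0)/2$ on $[t_0,t_0+\Lambda]$.

Suppose that $\zeta_j\ge\mu\ge0$ on $[t_1,t_0+\Lambda]$, where $t_1\ge t_0$, and that $i$ hears $j$. Integrating \eqref{eq:pos} over $[t-1,t]$ gives $\zeta_i(t)\ge e^{-\rho}\gamma a_{ij}\mu$ for $t\in[t_1+\sigma+1,t_0+\Lambda]$. Every agent is reached from $r$ by at most $n-1$ links. Let $\underline a$ be the least positive weight, and put
\[
\kappa=\tfrac12e^{-\rho\Lambda}\min\{1,e^{-\rho}\gamma\underline a\}^{n-1}.
\]
Then $\kappa W(t_0)\le\zeta_i\le W(t_0)$ on $[t_0+\Lambda-\sigma,t_0+\Lambda]$ for all $i$. Together with \eqref{eq:gron}, this yields
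\begin{equation}\label{eq:rec}
W(t_0+\Lambda)\le(1-\kappa)W(t_0)+2G\,\bar\delta(t_0-\sigma),\qquad t_0\ge T+\sigma .
\end{equation}

\emph{Step 4: iteration.} For all $t\ge T$ we have $W(t)\le\Delta+2\bar h\sigma$. Given $s\ge0$, let $N=\lfloor(s/2-\sigma)/\Lambda\rfloor$. If $N\ge1$, apply \eqref{eq:rec} $N$ times, starting from $T+s-N\Lambda\ge T+\sigma+s/2$. This gives
\[
W(T+s)\le(1-\kappa)^N(\Delta+2\bar h\sigma)+\frac{2G}\kappa\,\bar\delta(s/2),
\]
and the same bound is trivial if $N\le0$.

Finally, \eqref{eq:pi} gives $V(t)\le W(t)+2\bar\delta(t-\bar\ell)$. At $t=T+s$, the last term is at most $2\bar\delta(s/2)$ if $s\ge2\bar\ell$, and at most $2\bar\delta(0)$ if $s<2\bar\ell$. The lemma follows with $\lambda=-\log(1-\kappa)/(2\Lambda)$. None of the constants depends on $T$ or on the initial state.\qed

\end{document}
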